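\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sgn}{\mathrm{sign}}

\begin{document}
\title{Asymptotically Optimal Selection Among Arbitrary Regression Estimators, Given a Pilot Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model selection criterion is asymptotically optimal if the loss of the full sample fit it selects, divided by the smallest such loss, converges to one in probability. Existing proofs restrict the estimators being compared. This paper constructs a randomized criterion for which the $M$ candidates can be any functions of the data. The assumptions fall on the data instead. Either the errors are Gaussian with known covariance and the regressors are strictly exogenous, or the data form a geometrically mixing Markov time series with bounded conditional fourth moments and a uniformly consistent pilot estimate of the conditional density. In addition, if $k$ is a lower bound on the total squared error of the best candidate and $Q$ an upper bound on that of the pilot, then $k$ must dominate $\sqrt{Q}\log M$, up to logarithmic factors. In the Gaussian case with $T$ observations, a trivial pilot suffices when $k/T$ dominates $T^{-1/2}\log M\log T$. When $Q=O(k)$, the Gaussian condition becomes $k/(\log M)^2\to\infty$, and no criterion can weaken it.
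\end{abstract}
\pagebreak

\section*{1\quad Introduction}

Applied researchers now compare least squares with stepwise searches, trees, neural networks, and software whose workings they cannot inspect. They fit each method to all of the data and would like to keep the fit that is closest to the true conditional mean. Lusompa (2025) asks for a theory of asymptotic optimality that covers such comparisons all at once, without reference to the estimation method and with dependent data allowed. This paper asks whether any criterion can have that property, and at what price.

The classical results for cross validation (CV) and information criteria concern linear estimators (Li, 1987; Andrews, 1991; Shao, 1997). Work on nonlinear estimators relies on Lipschitz continuity or on stability under small changes in the data (Bellec and Zhang, 2021; Lei, 2025). Many methods of interest are unstable (Breiman, 1996), and CV can be inaccurate even for very simple unstable rules (Nachum, Urbanke, and Weinberger, 2026). The argument in Lusompa (2025) aims to show that the error of a criterion is $o_p(1)$. When the losses tend to zero this does not control their ratio, as an example in Section 2 illustrates.

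Results that allow arbitrary estimators prove something weaker than asymptotic optimality. The oracle inequalities of van der Vaart, Dudoit, and van der Laan (2006) compare fits computed on training subsamples, and they say nothing about an unstable estimator after it is refitted. Pseudo-out-of-sample forecasting has the same limitation. Oliveira, Lei, and Tibshirani (2024) estimate the risk of an arbitrary estimator at an inflated noise level. Baraud, Giraud, and Huet (2014) select among arbitrary full sample fits, but their bound has a leading constant above one and charges each fit for its complexity relative to a given list of linear spaces. Luo and Barber (2024) show that black-box comparisons of algorithms have little power when nothing is assumed about the data.

This paper introduces a criterion, called replacement validation, that is asymptotically optimal for the realized full sample loss with no assumption on how the candidates are computed. It uses a pilot estimate. Let $M$ be the number of candidates, let $k$ be a lower bound on the total squared error of the best one, and let $Q$ be an upper bound on the total squared error of the pilot. There are three main results.

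First, for Gaussian errors with known covariance and strictly exogenous regressors, the criterion can be tuned to be optimal whenever $k$ dominates $\sqrt Q\,\log(2M)\log(3+Q/k)$. The pilot can therefore be far less accurate than the best candidate. A version without tuning parameters costs only further logarithmic factors. Second, the same conclusion holds up to logarithmic factors for geometrically mixing Markov time series with bounded conditional fourth moments, provided that the pilot also estimates the conditional density uniformly consistently and $Q$ includes its error in doing so. This allows lagged dependent variables, heteroskedasticity, non-Gaussian errors, and time-varying parameters. Third, in the Gaussian case with $Q=O(k)$, the resulting condition $k/(\log M)^2\to\infty$ is necessary for every criterion. To my knowledge, no earlier criterion is known to be asymptotically optimal for arbitrary full sample regression fits.

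The construction borrows two ideas. One is sample amplification: a few synthetic observations can be mixed into a sample while hardly changing its distribution (Axelrod et al., 2020, 2024). The other is the argument behind matching pursuit and multicalibration, in which a fit is corrected until its error is nearly orthogonal to a set of test directions (Mallat and Zhang, 1993; H\'ebert-Johnson et al., 2018). Amplification alone would evaluate fits computed on synthetic data, and for an unstable estimator these need not resemble the fit in hand. The new step is a recursion that carries the orthogonality over to the fits computed on the observed data.

Section 2 sets up the problem and defines the criterion. Section 3 presents the theorems. Section 4 discusses their implications and limits. Section 5 concludes.

\textbf{Some notation}: $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $\TV(Z,Z')$ is the total variation distance between the distributions of $Z$ and $Z'$. The letter $C$ denotes a constant that does not depend on $T$ and may change from line to line. All other quantities may depend on $T$, and limits are taken as $T\to\infty$.

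\section*{2\quad Preliminaries for Asymptotic Optimality and Replacement Validation}

Consider the regression
\[
y_i=\mu_i+\varepsilon_i,\qquad i=1,\ldots,T,
\]
where $\mu_i$ is the conditional mean. Write $Z$ for the data set, including any random seeds. Strictly exogenous regressors are treated as nonrandom. With lagged dependent variables, the vector $\mu=\mu(Z)$ is a function of the data.

The set $\mathcal A_T$ contains $M\geq2$ candidates. Candidate $\alpha$ is any measurable function $\hat\mu(\alpha;Z)\in\mathbb R^T$ that can be rerun on another data set of the same size. Its full sample integrated mean squared error (IMSE) is
\[
L_T(\alpha)=\frac1T\|\hat\mu(\alpha;Z)-\mu\|^2 .
\]
Let $L_T^*=\min_\alpha L_T(\alpha)$. A choice $\hat\alpha$ is asymptotically optimal if $L_T(\hat\alpha)/L_T^*\xrightarrow{p}1$. Throughout, $r=\log(2M)$.

The following example shows why a new criterion is needed. Let $\mu_i=1/i$, let the errors be independent standard normal, and put $a=T^{-1/4}$. Candidate 1 fits the constant $a\prod_j\sgn(y_j)$, where the product runs over the estimation sample. Candidate 2 fits the constant $a/2$. Leaving out an observation moves either fit by at most $2a\to0$, and the ratio of the leave-one-out IMSE to the full sample IMSE tends to one. These are the two stability conditions in Lusompa (2025). Also $L_T(1)/L_T(2)\to4$. However, with $\chi=\prod_{j\le T}\sgn(y_j)$, the leave-one-out criteria satisfy
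\[
CV(1)-CV(2)=-\frac{2a\chi}{T}\sum_{i=1}^T|y_i|+O_p(a^2).
\]
Hence CV chooses the worse fit with probability tending to $1/2$.

Replacement validation builds a reference fit $h\in\mathbb R^T$ and selects the candidate closest to it. It depends on a replacement rate $s\in(0,1)$ and a depth $J$. The dates are divided into $V$ folds, and $h$ is built separately on each. A fold $I$ comes with four ingredients, which are specified for particular models in Section 3.
\begin{enumerate}
\item A pilot $g(Z)\in\mathbb R^I$. Its unknown error is $e(Z)=\mu_I(Z)-g(Z)$.
\item A replacement rule. It draws from $Z$ a synthetic data set $Z'$ of the same size, together with a set $S\subset I$ such that $e_i(Z')=e_i(Z)$ for $i\notin S$.
\item A set $K\subset\mathbb R^I$ of allowed corrections to the pilot. It is either the ball $\{\|c\|\le1/s\}$ or the intersection of this ball with $[-1,1]^I$.
\item A validation statistic $D(c,u)$. It uses the information discarded in passing from $Z$ to $Z'$ to estimate $\langle u,e(Z')-c\rangle$.
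\end{enumerate}
For a data set $z$ and a correction $c$, let $u_\alpha(z,c)$ be the unit vector in the direction of $\hat\mu_I(\alpha;z)-g(z)-c$, or zero if that vector vanishes. Set $c_0(Z)=0$. Given the procedure $c_j(\cdot)$, define $c_{j+1}(Z)$ as follows.
\begin{enumerate}
\item[(i)] Draw $(Z',S)$ and compute $c'=c_j(Z')$ with fresh random numbers.
\item[(ii)] Fit the candidates to $Z'$. Among the vectors $u_\alpha(Z',c')$, let $u$ maximize $|D(c',u)|$.
\item[(iii)] Project $c'+D(c',u)u$ onto $K$, and set the coordinates in $S$ to zero.
\end{enumerate}
Finally, draw $j$ uniformly from $\{0,\ldots,J-1\}$, put $h_I=g(Z)+c_j(Z)$ on each fold, and select
\[
\hat\alpha=\arg\min_{\alpha\in\mathcal A_T}\|\hat\mu(\alpha;Z)-h\|.
\]
Ties go to the lowest index. Each candidate is fitted at most $VJ$ times.

\section*{3\quad Optimality of Model Selection Among Arbitrary Estimators}

Section 3.1 proves a general oracle inequality. Sections 3.2 and 3.3 apply it to Gaussian regression and to time series. Section 3.4 gives lower bounds.

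\subsection*{3.1\quad A General Oracle Inequality}

The inequality rests on the following conditions.

\begin{assumption}
There are numbers $\tau,\delta,\omega$ and, for each fold, a set $G$ of data sets such that:

(a) $\TV(Z,Z')\le\tau$ and $P(Z\notin G)\le\tau$.

(b) For $z\in G$, $e(z)\in K$ and $E[\sum_{i\in S}e_i(Z)^2\mid Z=z]\le\omega^2$.

(c) For $z\in G$, $c\in K$, and any $M$ vectors $u_\alpha$ of norm at most one,
\[
E\Big[\max_\alpha\big(D(c,u_\alpha)-\langle u_\alpha,e(z)-c\rangle\big)^2\,\Big|\,Z'=z\Big]\le\delta^2\|e(z)-c\|^2+\omega^2 .
\]
\end{assumption}

Assumption 1(a) takes the place of stability. It compares the distributions of two data sets, and it allows the fits on those data sets to be entirely different. Assumption 1(b) says that replacement disturbs little of the pilot's error. Assumption 1(c) says that the discarded information behaves like a validation sample for $Z'$. The candidates enter only through their number.

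\begin{thm}
Let Assumption 1 hold, let $k>0$, and put $\Lambda=\log(3+4/(s^2k))$. There is a random variable $\gamma\in[0,1)$ such that
\[
TL_T(\hat\alpha)+Vk\le\frac{1+\gamma}{1-\gamma}\,(TL_T^*+Vk)
\quad\text{and}\quad
E\gamma^2\le V\Big(\frac{2\Lambda}{J}+8\Lambda\tau+10\delta^2+\frac{12\omega^2}{k}\Big).
\]
\end{thm}

\begin{proof}
Fix a fold. For a data set $z$ and a correction $c$, define
\[
\psi(z,c)=\min\Big\{\Lambda,\ \log\Big(1+\frac{\|e(z)-c\|^2}{k}\Big)\Big\},\qquad
\gamma(z,c)=\frac{\max_\alpha|\langle u_\alpha(z,c),e(z)-c\rangle|}{(k+\|e(z)-c\|^2)^{1/2}} .
\]
With $x=\|e(z)-c\|^2/k$, we have $\gamma(z,c)^2\le x/(1+x)\le\min\{1,\log(1+x)\}$. So the function $F=\psi-\gamma^2/2$ takes values in $[0,\Lambda]$. Write $\psi_j$ and $\gamma_j$ for the values of $\psi$ and $\gamma$ at $(Z,c_j(Z))$.

Consider the step that produces $c_{j+1}(Z)$ from $c'=c_j(Z')$, and abbreviate $u_\alpha=u_\alpha(Z',c')$. Put
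\[
\Phi'=\|e(Z')-c'\|^2,\qquad a_\alpha=\langle u_\alpha,e(Z')-c'\rangle,\qquad a=\max_\alpha|a_\alpha|,
\]
and $\Delta=\max_\alpha|D(c',u_\alpha)-a_\alpha|$. If $u_\alpha$ is the direction chosen in step (ii), then $a\le|a_\alpha|+2\Delta$, so $a_\alpha^2\ge a^2/2-4\Delta^2$. Writing $D=D(c',u_\alpha)$,
\begin{equation}
\|e(Z')-c'-Du_\alpha\|^2\le\Phi'-a_\alpha^2+(D-a_\alpha)^2\le\Phi'-\tfrac12a^2+5\Delta^2 .
\label{step}
\end{equation}

Suppose that $Z$ and $Z'$ both lie in $G$. Then $e(Z')\in K$, so projecting onto $K$ does not increase the left side of \eqref{step}. After the coordinates in $S$ are set to zero,
\[
\|e(Z)-c_{j+1}(Z)\|^2\le\Phi'-\tfrac12a^2+5\Delta^2+\sum_{i\in S}e_i(Z)^2 .
\]
Moreover $\Phi'\le4/s^2$, so $\psi(Z',c')=\log(1+\Phi'/k)$. Concavity of the logarithm gives
\[
\psi_{j+1}\le F(Z',c')+\frac{5\Delta^2}{k+\Phi'}+\frac1k\sum_{i\in S}e_i(Z)^2 .
\]
The event that $Z$ or $Z'$ lies outside $G$ has probability at most $3\tau$, and on it $\psi_{j+1}\le F(Z',c')+\Lambda$.

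Given $Z'$, the vector $c'$ is independent of $Z$ and of the replacement draw. Assumption 1(c) therefore applies with $c=c'$. Together with Assumption 1(b), this yields
\[
E\psi_{j+1}\le EF(Z',c_j(Z'))+3\Lambda\tau+5\delta^2+6\omega^2/k .
\]
The pairs $(Z',c_j(Z'))$ and $(Z,c_j(Z))$ come from applying the same randomized procedure to $Z'$ and to $Z$. Their distributions are thus within $\tau$ in total variation, and $EF(Z',c_j(Z'))\le EF(Z,c_j(Z))+\Lambda\tau$. Consequently
\begin{equation}
E\psi_{j+1}\le E\psi_j-\tfrac12E\gamma_j^2+4\Lambda\tau+5\delta^2+6\omega^2/k .
\label{rec}
\end{equation}
Every term in \eqref{rec} now refers to the observed data. Let $\gamma_I$ be $\gamma_j$ at the randomly drawn depth. Summing \eqref{rec} over $j<J$ gives
\begin{equation}
E\gamma_I^2\le 2\Lambda/J+8\Lambda\tau+10\delta^2+12\omega^2/k .
\label{fold}
\end{equation}

Put $\gamma=\max_I\gamma_I$, so that $E\gamma^2\le\sum_IE\gamma_I^2$. Fix $\alpha$ and let $d=\hat\mu(\alpha;Z)-h$. On each fold,
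\[
2|\langle d_I,\mu_I-h_I\rangle|\le2\gamma\|d_I\|\,(k+\|\mu_I-h_I\|^2)^{1/2}\le\gamma\big(\|d_I\|^2+\|\mu_I-h_I\|^2+k\big).
\]
Sum over the folds and expand $TL_T(\alpha)=\|d-(\mu-h)\|^2$. This gives, for every $\alpha$,
\[
1-\gamma\le\frac{TL_T(\alpha)+Vk}{\|\hat\mu(\alpha;Z)-h\|^2+\|\mu-h\|^2+Vk}\le1+\gamma .
\]
Since $\hat\alpha$ minimizes the denominator, the result follows.
\end{proof}

On the event $TL_T^*\ge k$, Theorem 1 gives $L_T(\hat\alpha)/L_T^*\le1+2(V+1)\gamma/(1-\gamma)$. Thus, if $V$ is fixed and $P(TL_T^*\ge k)\to1$, asymptotic optimality follows once each $\gamma_I\xrightarrow{p}0$. The bound \eqref{fold} was proved one fold at a time. In applying it, we may therefore condition on an event of probability tending to one that is determined by data which that fold never replaces.

Both applications use the tuning condition
\begin{equation}
s\ge\frac1T,\qquad\frac{sk}{r}\to\infty,\qquad s\sqrt Q\,\log\Big(3+\frac Qk\Big)\to0,\qquad\frac{J}{\log T}\to\infty,
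\label{tune}
\end{equation}
where $Q\ge1$ measures the error of the pilot. Under \eqref{tune}, $k\to\infty$ and $\Lambda=O(\log T)$. With $t=s\sqrt Q$, we also have $\Lambda\le\log(3+Q/k)+\log(4/t^2)$ for large $T$, so $t\Lambda\to0$. Hence the right side of \eqref{fold} tends to zero whenever
\begin{equation}
\tau\le C(s\sqrt Q+1/T),\qquad\delta\to0,\qquad\omega^2\le Cr/s .
\label{enough}
\end{equation}

\subsection*{3.2\quad Gaussian Errors}

Let $\Sigma$ be the covariance matrix of the errors. Draw $\zeta\sim N(0,\Sigma)$ independently of the data, and put $y^+=y+\zeta$ and $y^-=y-\zeta$. This standard split is the one used by Oliveira et al.\ (2024). The data set is $Z=(y^+,y^-)$, and the candidates are always applied to the average $(y^++y^-)/2$. On the observed data this average is $y$ itself.

\begin{assumption}
(a) The vector $\mu\in\mathbb R^T$ is nonrandom and $\varepsilon\sim N(0,\Sigma)$. The matrix $\Sigma$ is known and is scaled so that its eigenvalues lie in $(0,1]$.

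(b) The pilot $g$ is a possibly randomized function of $y^+$. For some $Q\in[1,T^{3/2}]$, $P(\|\Sigma^{-1/2}(g-\mu)\|^2\le Q)\to1$.

(c) For some $k\ge1$, $P(TL_T^*\ge k)\to1$.
\end{assumption}

Assumption 2(a) allows any mean vector, including those generated by breaks and time-varying parameters. It allows serial correlation and heteroskedasticity of known form. Assumption 2(b) can always be met by taking $g=y^+$ and $Q=3T$. Assumption 2(c) is only a lower bound. The losses need not concentrate around their means or have any moments.

Use a single fold, let $K$ be the ball of radius $1/s$, and let $S$ be empty. Put $\rho=1-s$ and draw $\zeta'\sim N(0,2\Sigma)$. The replacement rule keeps $y^+$ and $g$, and it replaces $y^-$ by
\[
g+\rho(y^--g)+\sqrt{1-\rho^2}\,\zeta' .
\]
The validation statistic is $D(c,u)=\langle u,w-c\rangle$, where $w=y^--g-\rho\zeta'/\sqrt{1-\rho^2}$.

\begin{thm}
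Under Assumption 2 and \eqref{tune}, $\hat\alpha$ chosen by replacement validation is asymptotically optimal. Values of $s$ and $J$ satisfying \eqref{tune} exist whenever
\begin{equation}
\frac{k}{\sqrt Q\,\log(2M)\log(3+Q/k)}\to\infty .
\label{rate}
\end{equation}
In particular, they exist if $Q=O(k)$ and $k/(\log M)^2\to\infty$. With the pilot $g=y^+$, they exist if $k/(\sqrt T\log M\log T)\to\infty$.
\end{thm}

\begin{proof}
The vectors $y^+$ and $y^-$ are independent $N(\mu,2\Sigma)$. Condition on values of $y^+$ and $g$ that satisfy the bound in Assumption 2(b). Then $e=\mu-g$ is fixed, and $\|e\|\le\sqrt Q\le1/s$ for large $T$. The replaced vector is $N(\mu-se,2\Sigma)$, so Pinsker's inequality gives $\TV(Z,Z')\le s\sqrt Q$.

The vector $w$ is jointly Gaussian with the replaced vector and uncorrelated with it. Hence $w$ is independent of $Z'$, and its distribution is $N(e,2\Sigma/(1-\rho^2))$. Given $Z'$, each validation error $\langle u_\alpha,w-e\rangle$ is centered Gaussian with variance at most $2/s$. The expected maximum of $M$ squared errors is therefore at most $Cr/s$. Thus Assumption 1 holds with $G$ equal to the whole sample space and $\delta=0$, and \eqref{enough} is satisfied. Optimality follows from Theorem 1.

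For the existence claim, put $A=r/k$ and $B=1/\{\sqrt Q\log(3+Q/k)\}$. Condition \eqref{rate} says that $A/B\to0$, and $Q\le T^{3/2}$ gives $TB\to\infty$. So $s=\max\{\sqrt{AB},1/T\}$ and $J=\lceil\log^2T\rceil$ satisfy \eqref{tune}. The two special cases follow by substitution.
\end{proof}

Choosing $s$ requires some knowledge of $Q$ or $k$. That requirement can be removed at a logarithmic cost. Take $J=T$ and let $K$ be the ball of radius $T$. At every step of the recursion, draw a new $s$ from $\{2^{-l}:1\le l\le\lceil\log_2T\rceil\}$ with probability proportional to $s^{-1/2}$. In step (iii), leave $c'$ unchanged unless $|D(c',u)|>2t_s$, where $t_s^2=4\log(2MT^2)/s$. Call this procedure adaptive replacement validation.

\begin{thm}
Under Assumption 2, $\hat\alpha$ chosen by adaptive replacement validation is asymptotically optimal whenever $k/\{\sqrt Q\,\log(MT)\log^2T\}\to\infty$.
\end{thm}

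\begin{proof}
See the appendix.
\end{proof}

\begin{rem}
When $\Sigma$ is the identity, the candidates can supply the pilot. Split $y^+$ into two independent $N(\mu,4\Sigma)$ vectors, fit the candidates to the first, and let $g$ be the fit closest to the second. The usual hold-out inequality bounds $\|g-\mu\|$ by the smallest error norm among these fits plus $O_p(\sqrt r)$. Up to logarithmic factors, Theorem 3 then asks only that doubling the standard deviation of the errors does not raise the best total squared error from $k$ to $k^2$ (or above $T^{3/2}$).
\end{rem}

\subsection*{3.3\quad Time Series and Non-Gaussian Errors}

Now let $Z=(z_1,\ldots,z_T)$, where $z_i$ is a vector whose first coordinate is $y_i$. Let $x_i=(z_{i-1},\ldots,z_{i-m})$, with the initial values treated as nonrandom. Let $\beta(b)$ be the maximum over $i$ of the total variation distance between the joint distribution of $(z_t)_{t\le i}$ and $(z_t)_{t>i+b}$ and the product of their distributions.

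Cut the dates into consecutive cells of length $b$. The last cell may be shorter, and cells outside the sample are empty. There are $V=7$ folds. Fold $v$ consists of the cells numbered $v$ modulo 7, and its pilot is estimated from the cells numbered $v+4$ modulo 7. The pilot consists of a regression function $g_i(x)$ and a positive conditional density $q_i(z\mid x)$ for every date.

\begin{assumption}
(a) Given the past, $z_i$ has a positive density $p_i(z\mid x_i)$ with respect to a fixed measure. Moreover, $\mu_i=E(y_i\mid x_i)$ and $E(\varepsilon_i^4\mid x_i)\le C$.

(b) $b\ge\max\{m,1\}$ and $\beta(b)\le T^{-5}$.

(c) Write $g_i=g_i(x_i)$ and $\rho_i=q_i(z_i\mid x_i)/p_i(z_i\mid x_i)$. There are $Q\ge1$ and $\kappa$, with $b\kappa\to0$, such that with probability tending to one each pilot satisfies
\[
\sum_{i=1}^TE\big[(g_i-\mu_i)^2+(\sqrt{\rho_i}-1)^2\big]\le Q,
\]
\[
\sum_{i=1}^TE\big[(1+\rho_i)1\{|\rho_i-1|>\kappa\text{ or }|g_i-\mu_i|>1\}\big]\le T^{-4}.
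\]
These expectations hold the pilot fixed and average over an independent copy of the data.

(d) For some $k\ge1$, $P(TL_T^*\ge k)\to1$.
\end{assumption}

Assumption 3(a) does not require stationarity. The densities can change with the date and with strictly exogenous regressors, and the response can be discrete. Assumption 3(b) holds with $b=1$ for independent data. It holds with $b=O(\log T)$ when $m$ is fixed and mixing is geometric.

Assumption 3(c) is the substantive restriction. Its first part says that $Q/T$ bounds the pilot's mean squared error and squared Hellinger error. Its second part asks for uniform consistency outside a very unlikely set. As an example, suppose that $z_i=y_i$ and that the errors are independent draws from a known density with a Lipschitz logarithm. Centering that density at $g_i$ gives $|\log\rho_i|\le C|g_i-\mu_i|$. Any regression pilot with uniform error $o_p(1/b)$ then qualifies, with $Q/T$ proportional to a bound on its mean squared error. The same is true for a binary response whose probabilities are bounded away from zero and one. If the error density or the conditional variance is estimated, its estimation error enters $Q$.

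The replacement rule acts independently on each cell $n$ of the fold. It chooses at most one date in the cell, each date having probability $s$. For a date $i$ in cell $n$, let $W_i$ be the set of dates from $i$ to the end of cell $n+1$. If $i$ is chosen, the observations in $W_i$ are redrawn from their conditional distribution, under the pilot density $\prod_tq_t$, given all other observations. The set $S$ collects the dates that follow a chosen date within its cell.

Let $K=\{c\in[-1,1]^I:\|c\|\le1/s\}$. The validation statistic uses the discarded responses at the chosen dates:
\[
D(c,u)=\frac1{\sqrt{sr}}\sum_{i\text{ chosen}}\phi\Big(\sqrt{r/s}\;u_i(y_i-g_i-c_i)\Big).
\]
Here $\phi(x)=\sgn(x)\log(1+|x|+x^2/2)$ is the influence function of Catoni (2012).

\begin{thm}
Let Assumption 3 hold, and let \eqref{tune} hold with $b^3Q$ in place of $Q$. Then $\hat\alpha$ chosen by replacement validation is asymptotically optimal.
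\end{thm}

\begin{proof}
See the appendix.
\end{proof}

Suppose that $Q\le T^{3/2}$. For independent data, suitable tuning then exists under the same condition \eqref{rate} as in the Gaussian case. If $b=O(\log T)$, it exists whenever $k/\{\sqrt Q\,\log M\,(\log T)^{5/2}\}\to\infty$.

\subsection*{3.4\quad Limits on Every Criterion}

The next result shows that the square on $\log M$ in Theorem 2 cannot be removed. It also shows that some condition beyond $TL_T^*\to\infty$ is needed even for two candidates. As in the previous theorems, the mean vector may change with $T$.

\begin{thm}
Let the errors be independent standard normal. A criterion may be any randomized function of the data, designed with full knowledge of the candidates.

(i) Let $k\to\infty$ be integers with $k<T$ and $k=O((\log M)^2)$. There are $M$ candidates and a finite set of mean vectors, each with $\|\mu\|^2=k$ and $TL_T^*\ge k$, such that every criterion satisfies
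\[
\liminf_{T\to\infty}\ \max_\mu P_\mu\big(L_T(\hat\alpha)\ge1.4\,L_T^*\big)>0 .
\]
The limit is one if $k=o((\log M)^2)$. Here the pilot $g=0$ satisfies Assumption 2 with $Q=k$.

(ii) There are two candidates, numbers $a\to\infty$, and a finite set of mean vectors with $TL_T^*\ge a$, such that every criterion satisfies $\liminf_T\max_\mu P_\mu(L_T(\hat\alpha)\ge aL_T^*)>0$.
\end{thm}

Part (i) uses a random code at a rate just above channel capacity, together with the converse argument of Verd\'u and Han (1994). Elder (2016) used codes for a related purpose in adaptive data analysis.

\begin{proof}
(i) Let $y$ denote the first $k$ responses. Let $\bar p$ be the density of $\theta+\varepsilon$ when $\theta$ is uniform on $\{-1,1\}^k$. The logarithm of the ratio of the $N(\theta,I_k)$ density to $\bar p$ is
\[
\iota(\theta,y)=\sum_{i\le k}(\theta_iy_i-\log\cosh y_i).
\]
When $y=\theta+\varepsilon$, the summands are i.i.d.\ with finite positive variance. Their mean $\nu$ is at most $\frac12\log2$, the capacity of the Gaussian channel with unit signal and noise power.

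Put $t=\min\{\log M,k^{2/3}\}$ and $N=\lceil\exp(k\nu+t/2)\rceil$. Draw $\theta^1,\ldots,\theta^N$ independently and uniformly from $\{-1,1\}^k$. Draw a uniform index $W$ and set $y=\theta^W+\varepsilon$. Let $H$ be the event that all of the following hold:
\begin{enumerate}
\item $|\iota(\theta^W,y)-k\nu|\le t/4$.
\item Fewer than $M$ other codewords have likelihood at least that of $\theta^W$.
\item Every other codeword differs from $\theta^W$ in more than $k/10$ coordinates.
\end{enumerate}
By the central limit theorem, the probability $\pi_T$ of the first condition is bounded away from zero. It tends to one if $k=o((\log M)^2)$.

Given $(\theta^W,y)$, any other codeword $\theta$ has $E\exp(\iota(\theta,y))=1$. Under the first condition, the expected number of other codewords with likelihood at least that of $\theta^W$ is therefore at most $(N-1)\exp(-k\nu+t/4)\le\exp(3t/4)$. So the second condition fails with conditional probability at most $\exp(-t/4)$. By the Chernoff bound, the third fails with probability at most $N\exp(-0.36k)$, which tends to zero because $\nu<0.35$. Hence we can fix a codebook for which $P(H)\ge\pi_T-o(1)$.

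The mean vectors are $(\theta^w,0,\ldots,0)$ for $w\le N$. Candidate $\alpha$ consists of the codeword with the $\alpha$th largest likelihood, followed by $\sqrt k$ and then zeros. Codewords are repeated if $M>N$. Every candidate has $TL_T(\alpha)\ge k$. A criterion determines a guess $\hat W$ of $W$, and
\[
P(\hat W=W,\,H)\le\frac1N\sum_{w=1}^N\int P(\hat W=w\mid y)\exp(k\nu+t/4)\,\bar p(y)\,dy\le\exp(-t/4).
\]
On $H\cap\{\hat W\ne W\}$ we have $TL_T^*=k$ and $TL_T(\hat\alpha)\ge k+4k/10$. This event has probability at least $\pi_T-o(1)$ on average over $W$, and hence for some mean vector.

(ii) Choose $a>0$ so that $(T-1)P(a+\varepsilon_1\le1/a)=1$. Then $a\to\infty$. Let $\mu_1,\ldots,\mu_{T-1}$ be independent and uniform on $\{-a,a\}$, and let $\mu_T=0$. Both candidates equal $\sqrt a$ at date $T$. At the other dates they equal $a\,\sgn(y_i)$, except at the date with the smallest $|y_i|$, where one equals $a$ and the other equals $-a$.

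Let $H$ be the event that exactly one date $i<T$ has $\sgn(\mu_i)y_i\le1/a$, and that $|y_i|\le1/a$ at this date. The Poisson limit and Mills' ratio give $P(H)\to\exp(-1)\{1-\exp(-2)\}$. On $H$, the two total squared errors are $a$ and $a+4a^2$. Reversing the sign of $\mu_i$ at the exceptional date, with $y$ held fixed, preserves $H$ and exchanges the two losses. It changes the joint density by a factor of at most $\exp(2)$. Every criterion therefore chooses the worse candidate on $H$ with probability at least $P(H)/\{1+\exp(2)\}$.
\end{proof}

\section*{4\quad Implications and Discussion}

The results move the burden of proof from the estimators to the data. Once a suitable pilot is available, a new method can be added to the comparison with no analysis of its stability, complexity, or degrees of freedom. The pilot can also converge much more slowly than the best method. Suppose that $M$ grows polynomially and the best IMSE is of order $T^{-4/5}$, so that $k$ is of order $T^{1/5}$. The rate condition then holds for any pilot whose average error is $O_p(T^{-3/5-\epsilon})$ for some $\epsilon>0$. In the example of Section 2, the pilot $g=0$ has $Q=2$, and Theorem 2 applies where leave-one-out CV fails.

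The guarantee concerns the fits actually computed. Bates, Hastie, and Tibshirani (2024) emphasize that CV tends to measure the average performance of a method. For an unstable method, the realized loss can be small in one sample and many times larger in a nearly identical sample. Under the conditions above, replacement validation follows these changes. This does not conflict with the impossibility results of Luo and Barber (2024), because Assumptions 2 and 3 restrict the distribution of the data.

Theorems 2 and 5 also identify a price of generality. For least squares candidates with independent Gaussian errors of known variance, standard concentration bounds show that Mallows' criterion is optimal once the best total risk dominates $\log M$. For arbitrary candidates and a pilot with $Q=O(k)$, the corresponding threshold is exactly of order $(\log M)^2$.

The argument extends to model averaging. In step (ii), replace the $M$ directions by a $1/2$-net of the unit sphere in their span, which needs at most $5^M$ points. The last paragraph of the proof of Theorem 1 then applies, with $2\gamma$ in place of $\gamma$, to every combination whose weights sum to one. Theorems 2 and 4 thus give asymptotically optimal averaging weights for arbitrary estimators, with $M$ replaced by $5^M$ and $L_T^*$ interpreted as the loss of the best combination.

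Several limits should be noted. The rate condition is shown to be sharp only when $Q$ is of order $k$. For two candidates and no informative pilot, it remains open whether the order $\sqrt T$ in Theorem 2 can be lowered. Outside the Gaussian case the pilot must estimate a conditional density, and the tuning is not adaptive. Finally, the bound on the relative excess loss vanishes slowly, roughly as the fourth root of $r\sqrt Q/k$. Nothing here implies that the criterion improves on CV or AIC in finite samples when those methods are valid.

\section*{5\quad Conclusion}

Asymptotically optimal selection among full sample regression fits is possible without assumptions on how the fits are computed. For Gaussian errors with known covariance, it is enough that the best total squared error dominate $\log M$ times the square root of a pilot's total squared error, up to logarithmic factors. The same holds for geometrically mixing Markov time series with bounded conditional fourth moments and a uniformly consistent pilot density. When the Gaussian pilot is as accurate as the best candidate up to a constant, the threshold is $(\log M)^2$, and no criterion does better.

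\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. \emph{Journal of Econometrics} 47.

Axelrod, B., S. Garg, Y. Han, V. Sharan, and G. Valiant (2024). On the statistical complexity of sample amplification. \emph{Annals of Statistics} 52.

Axelrod, B., S. Garg, V. Sharan, and G. Valiant (2020). Sample amplification: Increasing dataset size even when learning is impossible. \emph{International Conference on Machine Learning}.

Baraud, Y., C. Giraud, and S. Huet (2014). Estimator selection in the Gaussian setting. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 50.

Bates, S., T. Hastie, and R. Tibshirani (2024). Cross-validation: What does it estimate and how well does it do it? \emph{Journal of the American Statistical Association} 119.

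Bellec, P. C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics} 49.

Breiman, L. (1996). Heuristics of instability and stabilization in model selection. \emph{Annals of Statistics} 24.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 48.

Elder, S. (2016). Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.

H\'ebert-Johnson, \'U., M. Kim, O. Reingold, and G. Rothblum (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{International Conference on Machine Learning}.

Lei, J. (2025). A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. \emph{Annals of Statistics} 15.

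Luo, Y. and R. F. Barber (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Lusompa, A. (2025). Regression model selection under general conditions. arXiv preprint, October 2025.

Mallat, S. and Z. Zhang (1993). Matching pursuits with time-frequency dictionaries. \emph{IEEE Transactions on Signal Processing} 41.

Nachum, I., R. Urbanke, and T. Weinberger (2026). Minimax limits of $k$-fold cross-validation via majority. arXiv:2605.25859.

Oliveira, N. L., J. Lei, and R. J. Tibshirani (2024). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. \emph{Electronic Journal of Statistics} 18.

Shao, J. (1997). An asymptotic theory for linear model selection. \emph{Statistica Sinica} 7.

van der Vaart, A. W., S. Dudoit, and M. J. van der Laan (2006). Oracle inequalities for multi-fold cross validation. \emph{Statistics and Decisions} 24.

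Verd\'u, S. and T. S. Han (1994). A general formula for channel capacity. \emph{IEEE Transactions on Information Theory} 40.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability} 22.
\par}

\pagebreak
\section*{Appendix}

\subsubsection*{Proof of Theorem 3}
\begin{proof}
Condition on $y^+$ and $g$ as in the proof of Theorem 2, and note that $e\in K$. Use the notation of the proof of Theorem 1 with $\Lambda=\log(3+4T^2/k)=O(\log T)$.

Given $s$, $Z'$, and $c'$, the Gaussian tail bound gives
\[
P(\Delta>t_s)\le2M\exp(-st_s^2/4)=T^{-2}.
\]
Suppose that $\Delta\le t_s$. If an update is made along $u_\alpha$, then $|a_\alpha|\ge t_s$, and \eqref{step} shows that the squared error changes by at most $\min\{0,-a^2/2+5t_s^2\}$. If no update is made, then $a\le3t_s$, and the same bound holds.

For every $s$ we have $\TV(Z,Z')\le\tau_s=\min\{1,s\sqrt Q\}$. Using only the fact that the squared error does not increase,
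\[
E(\psi_{j+1}\mid s)\le E\psi_j+\Lambda(\tau_s+T^{-2}).
\]
Using the other bound, the argument leading to \eqref{rec} gives the same inequality with the additional terms $-E\gamma_j^2/2+5t_s^2/k$ on the right.

Let $w_s=s^{-1/2}/N$ be the probability of drawing $s$, where $N\le C\sqrt T$. Apply the second inequality at one grid point $s_*$ and the first at all the others. Averaging over $s$ and summing over $j<T$ gives
\[
\frac1{2T}\sum_{j<T}E\gamma_j^2\le\frac{5t_{s_*}^2}{k}+\frac{\Lambda}{w_{s_*}}\Big(\frac2T+\sum_sw_s\tau_s\Big).
\]
The sum $\sum_ss^{-1/2}\tau_s$ is geometric on each side of $s=Q^{-1/2}$, so it is at most $CQ^{1/4}$. The right side above is therefore at most
\[
C\Big\{\frac{\log(MT)}{s_*k}+(s_*\sqrt Q)^{1/2}\log T\Big\}.
\]
By the rate condition and $Q\le T^{3/2}$, the grid contains a point $s_*$ for which both terms tend to zero. This point is used only in the proof. Hence $\gamma\xrightarrow{p}0$, and the last paragraph of the proof of Theorem 1 gives the result.
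\end{proof}

\subsubsection*{Proof of Theorem 4}
\begin{proof}
Fix a fold $I$. It suffices to verify Assumption 1 and \eqref{enough} with $b^3Q$ in place of $Q$. Take $T$ large, so that $sb\le1$ and $3b\kappa\le1/10$. Steps 1 to 4 hold fixed a pilot that satisfies the bounds in Assumption 3(c). Step 5 accounts for its estimation.

For each cell $n$ of the fold, call the union of cells $n$ and $n+1$ a segment, and the union of cells $n-1,\ldots,n+2$ a window. Since $b\ge m$, no factor $p_t$ involves two segments. Given the observations outside all segments, the segments are thus independent, and the distribution of each depends only on its own window. Replacement acts independently on the segments. It leaves $x_i$ unchanged for $i\in I\setminus S$, so $e_i(Z')=e_i(Z)$ at those dates, as required.

\emph{Step 1: likelihood ratios.} For $i$ in cell $n$, let $E_i$ denote expectation given the observations outside $W_i$. Let $R_i$ be the product of $\rho_t$ over the dates from $i$ to the end of cell $n+2$. It has at most $3b$ factors. The ratio of the pilot's conditional density on $W_i$ to the true conditional density is
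\[
\lambda_i=R_i/E_iR_i .
\]
Let $A_i$ be the event that every factor of $R_i$ is within $\kappa$ of one. Put $U_i=(R_i-1)1_{A_i}$ and $V_i=(R_i-1)1_{A_i^c}$. On $A_i$ we have $|U_i|\le2\sum_t|\rho_t-1|\le6b\kappa\le1/5$. Each date $t$ occurs in at most $b$ of the products $R_i$ with $i\in I$. The Cauchy--Schwarz inequality and Assumption 3(c) therefore give
\begin{equation}
\sum_{i\in I}EU_i^2\le Cb^2Q .
\label{U}
\end{equation}

To bound $E(R_i1_{A_i^c})$, split $A_i^c$ according to the first factor that is not within $\kappa$ of one. The earlier factors have product at most 2. Each later factor has conditional mean one given the past. Hence $E(R_i1_{A_i^c})\le2T^{-4}$ and $E|V_i|\le3T^{-4}$.

Define $B_i=A_i\cap\{|E_iV_i|\le1/T\}$. By Markov's inequality, $P(B_i^c)\le4T^{-3}$. Whenever $|E_iV_i|\le1/T$, we have $E_iR_i=1+E_iU_i+E_iV_i\ge1/2$. So on $B_i$,
\begin{equation}
|\lambda_i-1|\le2(|U_i|+|E_iU_i|+1/T)\le24b\kappa+2/T .
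\label{lam}
\end{equation}
Since $E_i\lambda_i=1$, we also have
\begin{equation}
E\big(|\lambda_i-1|1_{B_i^c}\big)\le P(B_i^c)+P(|E_iV_i|>1/T)+2E(R_i1_{A_i^c})\le CT^{-3}.
\label{tail}
\end{equation}

\emph{Step 2: total variation.} Condition on the observations outside the segments. Relative to its true conditional distribution, segment $n$ after replacement has density $1+X_n$, where
\[
X_n=s\sum_{i\in\text{cell }n}(\lambda_i-1).
\]
Total variation is at most Hellinger distance, and squared Hellinger distance is subadditive over independent factors. Averaging over the conditioning variables and using Jensen's inequality,
\[
\TV(Z,Z')^2\le\sum_nE\big(\sqrt{1+X_n}-1\big)^2\le\sum_nE\min\{X_n^2,|X_n|\}.
\]
Write $X_n=X_n'+X_n''$, where $X_n'$ contains the terms $(\lambda_i-1)1_{B_i}$. Then $\min\{X_n^2,|X_n|\}\le4X_n'^2+2|X_n''|$. By the Cauchy--Schwarz inequality and \eqref{U}--\eqref{tail},
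\[
\TV(Z,Z')^2\le Cs^2b\sum_{i\in I}(EU_i^2+T^{-2})+CT^{-2}\le C(s^2b^3Q+T^{-2}).
\]

\emph{Step 3: the set $G$.} Let $f$ be either $\varepsilon_i$ or $\varepsilon_i^2-E(\varepsilon_i^2\mid x_i)$. Then $E|E_if|=E\{f\,\sgn(E_if)\}$. The last expectation would vanish if $(z_t)_{t\le i}$ were independent of the observations after $W_i$, because $f$ has mean zero given the past. Those observations have dates above $i+b$. Apply the Cauchy--Schwarz inequality to the difference between the joint and product distributions to obtain
\[
E|E_if|\le2\{Ef^2\,\beta(b)\}^{1/2}\le CT^{-5/2}.
\]

Let $G$ be the set on which $\|e\|^2\le1/(s^2b)$ and, for every $i\in I$, the event $B_i$ holds and
\[
|e_i|\le1,\qquad|E_i\varepsilon_i|\le T^{-1/2},\qquad E_i\varepsilon_i^2\le E(\varepsilon_i^2\mid x_i)+1 .
\]
Markov's inequality and a union bound give $P(Z\notin G)\le s^2bQ+C/T$. With Step 2, this proves Assumption 1(a) for $\tau=C(s\sqrt{b^3Q}+1/T)$.

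On $G$ we have $e\in K$. Each date belongs to $S$ with probability at most $sb$, independently of $Z$. Hence $E[\sum_{i\in S}e_i(Z)^2\mid Z]\le1/s$ on $G$. This proves Assumption 1(b) for any $\omega^2\ge1/s$.

\emph{Step 4: validation.} Condition on $Z'=z\in G$. The chosen dates and the discarded observations remain independent across segments. By Bayes' rule, date $i$ in cell $n$ was chosen with probability
\[
\pi_i=\frac{s\lambda_i(z)}{1+X_n(z)} .
\]
By \eqref{lam}, $|\pi_i/s-1|\le\delta_0$, where $\delta_0=C(b\kappa+1/T)\to0$. Given that $i$ was chosen, the discarded observations follow the true conditional distribution on $W_i$. So $y_i-g_i-c_i=e_i(z)-c_i+\varepsilon_i$, where the first two moments of $\varepsilon_i$ are $E_i\varepsilon_i$ and $E_i\varepsilon_i^2$ evaluated at $z$.

Fix $c\in K$ and $\|u\|\le1$. Let $\xi_n=u_i(y_i-g_i-c_i)/s$ if date $i$ was chosen in cell $n$, and let $\xi_n=0$ if no date was chosen. The preceding facts and the definition of $G$ give
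\[
\Big|\sum_nE\xi_n-\langle u,e(z)-c\rangle\Big|\le\delta_0\|e(z)-c\|+2,\qquad\sum_nE\xi_n^2\le C/s .
\]
With $\eta=\sqrt{sr}$, the validation statistic is $D(c,u)=\eta^{-1}\sum_n\phi(\eta\xi_n)$. The elementary inequalities $\exp\{\pm\phi(x)\}\le1\pm x+x^2/2$ and independence imply
\[
E\exp\Big\{\pm\eta\Big(D(c,u)-\sum_nE\xi_n\Big)\Big\}\le\exp\Big(\frac{\eta^2}{2}\sum_nE\xi_n^2\Big)\le\exp(Cr).
\]
Take a union bound over $M$ vectors and two signs. For $x>0$, the largest value of $|D(c,u)-\sum_nE\xi_n|$ exceeds $(Cr+x)/\eta$ with probability at most $\exp(-x)$. Its second moment is therefore at most $Cr/s$. This proves Assumption 1(c) with $\delta=2\delta_0$ and $\omega^2=Cr/s$.

\emph{Step 5: the estimated pilot.} The pilot is a function of cells that lie outside all segments, so it is the same for $Z$ and $Z'$. Define $G$ using the estimated pilot. The arguments for Assumptions 1(b) and 1(c) used only the inequalities that define $G$ and conditional distributions within segments. They therefore apply without change.

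The two quantities in Assumption 1(a) are the expectation of the conditional total variation distance in Step 2 and the expectation of $1\{Z\notin G\}$. Both integrands lie in $[0,1]$, and both depend only on the pilot and the windows. Windows and pilot cells alternate, with $b$ dates between successive blocks. Applying the definition of $\beta(b)$ once per gap, as in the blocking argument of Yu (1994), shows that their joint distribution is within $2T\beta(b)\le2T^{-4}$ of the distribution under which the pilot cells are independent of the windows.

Now condition on the event that the pilot satisfies the bounds in Assumption 3(c). This event has probability tending to one and is determined by data that the fold never replaces. The bounds of Steps 2 and 3 then continue to hold with a larger constant. Thus \eqref{enough} holds for every fold with $b^3Q$ in place of $Q$, and Theorem 1 gives asymptotic optimality.
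\end{proof}

\end{document}
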